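# How Much Regularization Makes Pricing Easy? A Sharp Threshold and Tight Approximation Ratios for the Quadratic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit-demand pricing under the quadratically regularized customer response of Jacquet, van Ackooij, Alasseur and Gaubert. We assume one price per contract, zero costs, reservation bills in $[0,1]$ and arbitrary nonnegative prices. This problem was known to be APX-hard when the rationality parameter $\beta$ grows with the instance. We determine what happens for fixed $\beta$. Suppose that each segment values at most $d$ contracts. If $\beta d\le1$, there is a polynomial-time approximation scheme. If $\beta(d-1)>1$, the problem is APX-hard, so the constant $1$ is sharp. When $d$ is unrestricted and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio is $1+\Theta(\beta)$ as $\beta\to0$, and $\ln\beta-\ln\ln\beta+O(1)$ as $\beta\to\infty$. In that setting no fixed $\beta$ yields an approximation scheme, whereas the logit model has one for every fixed $\beta$.

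**Keywords:** Pricing, Bilevel problem, Quadratic regularization, Hardness of approximation, Logit.

## 1 Introduction

### 1.1 Context

In unit-demand envy-free pricing, a company prices $W$ contracts, and each of $S$ customer segments takes an option of highest utility. Guruswami et al. (2005) proved that maximizing the profit is APX-hard and gave a logarithmic approximation. Nearly logarithmic lower bounds in terms of the instance size followed, under various complexity assumptions, from the work of Briest (2008) and Chalermsook et al. (2012, 2013).

The profit in this model is discontinuous, and the usual remedy is a logit response. For several segments, see Li et al. (2019), and van de Geer and den Boer (2022), whose approximation scheme is exponential in $S$. Jacquet et al. (2024) proposed a quadratic regularization instead. The response is then the projection on the simplex of the utilities multiplied by $\beta/2$, a map also known as sparsemax (Martins & Astudillo, 2016). The profit becomes continuous, and concave on each cell of a polyhedral complex. The idea has since been applied to time-of-use tariffs by Bulaich Mehamdi et al. (2026).

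Tractability is the main motivation for this model. Jacquet et al. (2024, Appendix B) show that it is APX-hard, but their proof takes $\beta$ linear in the size of the instance, so that customers are almost deterministic. This leaves open whether a fixed amount of regularization makes the problem easier.

### 1.2 Contribution

We answer this question for single-attribute contracts, zero costs, reservation bills in $[0,1]$ and arbitrary nonnegative prices. Our lower bounds also apply to the multi-attribute model, which contains this case. Our algorithms are specific to this case.

First, we find a sharp threshold. Let $d$ bound the number of positive reservation bills of a segment. If $\beta d\le1$, the optimal profit is given, up to a relative error $3/\sqrt W$, by $W$ independent one-dimensional problems, and there is an approximation scheme (Theorem 3.2). If $\beta(d-1)>1$, the problem is APX-hard (Theorem 4.3). For $d=2$, as in the reduction used by Jacquet et al., we also obtain the exact threshold in terms of a segment's total reservation bill: it is $1/\beta$.

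Second, for unrestricted $d$, we determine the best polynomial-time ratio $\alpha(\beta)$ at both ends of the range. If $\mathrm P\neq\mathrm{NP}$, then
$$\alpha(\beta)=1+\Theta(\beta)\quad(\beta\to0),\qquad \alpha(\beta)=\ln\beta-\ln\ln\beta+O(1)\quad(\beta\to\infty),$$
see Theorems 4.4 and 5.3. The second ratio is attained by a uniform price together with at most one cheap contract, which we call a *decoy*. A uniform price alone misses the term $-\ln\ln\beta$. On the same instances, the logit model has an approximation scheme for every fixed $\beta$ (Proposition 4.5). In this worst-case sense, the quadratic model is the harder one.

Several earlier ideas are used. Budget levels with equal-revenue weights are standard in the deterministic lower bounds cited above, and the list decoding in Appendix B is a standard argument (Lund & Yannakakis, 1994). Proposition 5.1 refines the integration argument behind the logarithmic guarantees for uniform prices, see Gallego and Berbeglia (2021). To our knowledge, the threshold and the two estimates of $\alpha(\beta)$ are new.

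Section 2 presents the model and an identity for the profit. Sections 3 and 4 treat the two sides of the threshold. Section 5 deals with large $\beta$.

## 2 Preliminaries

### 2.1 Notation

We write $t_+=\max(t,0)$ and $\varphi_b(z)=z(b-z)_+$. For $b\ge0$, the function $\varphi_b$ is $b$-Lipschitz on $\mathbb R_{\ge0}$.

An algorithm has *ratio* $\alpha$ if its profit is always at least $\mathrm{OPT}/\alpha$. A PTAS achieves every fixed ratio $1+\varepsilon$ in polynomial time. We call a problem *APX-hard* if some constant ratio larger than $1$ is NP-hard to achieve. All data are rational.

### 2.2 The model

Segment $s$ has a weight $\rho_s>0$, with $\sum_s\rho_s=1$, and reservation bills $R_s\in[0,1]^W$, of which at most $d$ are positive. Given prices $x\in\mathbb R^W_{\ge0}$, contract $w$ has utility $R_{sw}-x_w$, and the no-purchase option, indexed by $0$, has utility $0$. The response is
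$$(y_{s0},\dots,y_{sW})=\operatorname{Proj}_{\Delta_{W+1}}\Big(\tfrac\beta2\,(0,\,R_s-x)\Big),$$
where $\Delta_{W+1}$ is the simplex. The company maximizes $\sum_s\rho_s\sum_{w\ge1}x_wy_{sw}$. For fixed $\beta$ and unrestricted $d$, we denote by $\alpha(\beta)$ the infimum of the ratios of polynomial-time algorithms.

**Rescaling.** We multiply all bills, prices and profits by $\beta/2$. The bills then lie in $[0,r]$, where $r:=\beta/2$. A segment with bill vector $R$ responds by
$$y_0=u_+,\qquad y_w=(R_w-x_w+u)_+,\tag{1}$$
where $u$ is the unique real number for which these probabilities sum to $1$. Its profit is $\pi_R(x)=\sum_wx_wy_w$. A contract priced at $1+r$ or more is never sold, so prices may be restricted to the box $[0,1+r]^W$.

The theorems and Proposition 4.5 are stated in the original units. Everything else is in rescaled units.

**Lemma 2.1.** *Let $R\in[0,r]^W$.*

1. *If the best utility is $M$, every option chosen with positive probability has utility larger than $M-1$.*
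2. *$\pi_R(x)\le\frac14+r$ and $\pi_R(x)\le\frac{W}{4(W+1)}(1+r)^2$.*
3. *If $n\ge1$ contracts have price $\frac12$ and none is cheaper, then $\pi_R(x)\ge\frac n{4(n+1)}\ge\frac18$.*

*Proof.* A chosen option has utility larger than $-u$, and $M+u\le1$. This gives the first item.

A chosen contract satisfies $x_w\le r+y_0-y_w$. With $Q=1-y_0$, we get $\pi_R\le Q(1+r-Q)-Q^2/W$, which gives the second item.

For the third, if $u>0$ then $u+n(u-\frac12)\le1$, so $Q\ge\frac n{2(n+1)}$. If $u\le 0$ then $Q=1$. ∎

### 2.3 An identity for the profit

To a price vector $x$ we attach two functions, which do not depend on the segment:
$$g(u)=u-\tfrac12+\sum_w(u-x_w)_+,\qquad c(u)=(u-\tfrac12)^2+\sum_w(u-x_w)_+^2 .$$
The function $g$ is a convex increasing bijection of $\mathbb R$, and $c'=2g$.

**Lemma 2.2 (Profit identity).** *Suppose that $\sum_wR_w<1$, and let $u$ be as in (1). Put $\zeta_w=(x_w-u)_+$ and $t_w=(R_w-\zeta_w)_+$. Then $u>0$, and*
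$$g(u)=\tfrac12-\sum_wt_w,\qquad \pi_R(x)=\tfrac14-c(u)+\sum_w(x_w-u)\,t_w.\tag{2}$$

*Proof.* If $u\le0$, the probabilities sum to at most $\sum_wR_w<1$. Hence $u>0$ and $\sum_{w\ge1}y_w=1-u$. Since $y_w=t_w+(u-x_w)_+$, the first identity follows. For the second, substitute this expression of $y_w$ in $\pi_R=u(1-u)+\sum_w(x_w-u)y_w$. ∎

## 3 Below the Threshold

We call an instance *subcritical* if, in the original units, one of the following holds:

- **(a)** $\beta d\le1$;
- **(b)** $d\le2$ and $\beta\sum_wR_{sw}\le1$ for every $s$.

After rescaling, both give $\sum_wR_{sw}\le\frac12$, and (a) gives $R_{sw}\le\frac1{2d}$.

### 3.1 A separable upper bound

In (2), the markup $x_w-u$ depends on the segment through $u$. The next result shows that the company gains nothing from this implicit price discrimination.

**Proposition 3.1.** *In a subcritical instance, for every $x$ there is $\xi\in\mathbb R_{\ge0}^W$ such that the bill vector $R$ of every segment satisfies*
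$$\pi_R(x)\le\tfrac14+\sum_w\varphi_{R_w}(\xi_w).$$

*Proof.* Let $q=d$ in case (a) and $q=1$ in case (b). Define $u_w$ and $\xi_w$ by
$$u_w+\frac{g(u_w)_+}{q}=x_w,\qquad \xi_w=\frac{g(u_w)_+}{q}.$$
These numbers do not depend on the segment.

Fix a segment and use the notation of Lemma 2.2. We have $g(u)\ge0$. Let $I=\{w:t_w>0\}$, so that $|I|\le d\le2q$, and let $D_w=u-u_w$. For $w\in I$, we have $R_w=t_w+\zeta_w$ and $\zeta_w\ge x_w-u=\xi_w-D_w$. Therefore
$$\varphi_{R_w}(\xi_w)-(x_w-u)t_w\ \ge\ \xi_w(t_w+\zeta_w-\xi_w)-(\xi_w-D_w)t_w\ \ge\ D_wt_w-D_w\xi_w .$$
By (2), it suffices to prove that $\sum_ID_w\xi_w\le c(u)$ and $\sum_ID_wt_w\ge0$.

Since $c\ge0$ and $c'=2g$, we have $c(u)\ge2\int_{-\infty}^ug_+$. If $D_w>0$, monotonicity of $g$ gives
$$D_w\xi_w\le\frac1q\int_{u_w}^ug_+\le\frac{c(u)}{2q}.$$
The bound $D_w\xi_w\le c(u)/(2q)$ is trivial if $D_w\le0$. Summing over $I$ proves the first inequality.

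Let $\sigma\ge1$ be a subgradient of $g$ at $u$. For $w\in I$,
$$q(\zeta_w+D_w)\ge q\xi_w\ge g(u_w)\ge g(u)-\sigma D_w,$$
and so $(q+\sigma)D_w\ge g(u)-q\zeta_w$.

In case (b), $g(u)\ge\sum_v(R_v-t_v)\ge\zeta_w$, hence $D_w\ge0$ on $I$.

In case (a), $\zeta_w\le\frac1{2d}-t_w$, hence $g(u)-d\zeta_w\ge dt_w-\sum_vt_v$. By the Cauchy–Schwarz inequality,
$$(q+\sigma)\sum_ID_wt_w\ge d\sum_It_w^2-\Big(\sum_It_w\Big)^2\ge0 .\qquad∎$$

### 3.2 Approximation scheme

**Theorem 3.2.** *For a subcritical instance, let*
$$\Phi=\frac1{2\beta}+\frac\beta2\sum_w\max_{z\ge0}\sum_s\rho_s\,z\,(R_{sw}-z)_+ .$$
*Then $\mathrm{OPT}\le\Phi$, and prices with profit at least $(1-3/\sqrt W)\,\Phi$ can be computed in polynomial time. Subcritical instances admit a PTAS.*

*Proof.* In rescaled units, $\Phi=\frac14+\sum_wV_w$, where $V_w=\max_{z\ge0}\sum_s\rho_s\varphi_{R_{sw}}(z)$. The upper bound follows from Proposition 3.1. A maximizer $z_w$ is found by inspecting at most $S+1$ quadratic pieces. Moreover, $\sum_wV_w\le\sum_s\rho_s\sum_wR_{sw}^2/4\le\frac1{16}$.

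Let $N=\lceil\sqrt W\rceil$. Use the $N$ contracts with the smallest $V_w$ as decoys, at price $\frac12-\frac1{2N}$. Price every other contract at $\frac12+z_w$. Then $g(\frac12)=\frac12$ and $g(\frac12-\frac1{2N})<0$. Every segment has $g(u)\in[0,\frac12]$, so
$$0\le\tfrac12-u\le\tfrac1{2N},\qquad c(u)\le c(\tfrac12)=\tfrac1{4N}.$$

In the sum in (2), a decoy contributes at least $-R_w/(2N)$. Any other contract contributes
$$\varphi_{R_w}(z_w+\tfrac12-u)\ge\varphi_{R_w}(z_w)-\frac{R_w}{2N}.$$
The total profit is therefore at least
$$\Phi-\frac1{2N}-\frac N{16W}\ \ge\ \Phi-\frac5{8\sqrt W}\ \ge\ \Big(1-\frac3{\sqrt W}\Big)\Phi .$$

This gives relative error $\varepsilon$ when $W\ge9/\varepsilon^2$. For smaller $W$, the profit is Lipschitz on $[0,\frac32]^W$ with a constant depending only on $W$, and $\mathrm{OPT}\ge\frac18$. It then suffices to search a grid whose size depends only on $\varepsilon$. ∎

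## 4 Above the Threshold

In the solution above, the decoys absorb the part of a segment's demand that does not go to the contracts it values. Above the threshold, valued contracts can exhaust this slack and compete with one another. We use this competition to encode cuts.

### 4.1 The limit of many decoys

Fix $a\in(0,1]$. Call $R\in[0,a]^W$ *admissible* if $\sum_wR_w<1$ and $R$ has at most $2/a$ positive entries. For markups $z\in\mathbb R^W_{\ge0}$, define
$$h_z(\delta)=\tfrac12+\delta-\sum_w(R_w-z_w-\delta)_+,\qquad\delta(z)=\min\{\delta\ge0:h_z(\delta)\ge0\},$$
$$\Pi_R(z)=\sum_w\varphi_{R_w}\big(z_w+\delta(z)\big)-\delta(z)^2 .$$
One can think of $\frac14+\Pi_R(z)$ as the profit at prices $\frac12+z$ when infinitely many decoys are offered at price $\frac12$. Note that $\Pi_R(z)$ is unchanged if the markups are capped at $a$.

**Lemma 4.1 (Stability).** *There is an absolute constant $C$ such that the following holds for admissible $R$. Here $\|\cdot\|$ is the $\ell_1$-norm on the support of $R$.*

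1. *$|\Pi_R(z)-\Pi_R(z')|\le17a\,\|z-z'\|$.*
2. *Given prices $x$, define $p$ by $g(p)=\frac12$, and let $z_w=(x_w-p)_+$. Then*
$$\big|\pi_R(x)-\tfrac14-\Pi_R(z)\big|\le C\big(\sqrt{a\,c(p)}+c(p)\big).$$

*Proof.* See Appendix A. ∎

### 4.2 Reduction from maximum cut

Let $\mathrm{mc}(G)$ be the largest fraction of the edges of a graph $G$ that lie in a cut. There is an absolute $\gamma>0$ such that estimating $\mathrm{mc}(G)$ within $\pm\gamma$ is NP-hard (Håstad, 2001).

**Proposition 4.2.** *Fix integers $k\ge m\ge1$ and a rational $\eta\in(0,\frac1{10}]$, and let $a=(\frac12+\eta)/k$. There is $\varepsilon_0>0$, depending only on $\eta$ and $m/k$, such that the ratio $1+\varepsilon_0a$ is NP-hard to achieve on instances with*
$$R_{sw}\le a,\qquad d\le k+m,\qquad\sum_wR_{sw}\le\tfrac12+\tfrac53\eta .$$

*Proof.* Put $\ell=\eta/(3k)$, so that $\eta a/2\le\ell<a/8$. Each vertex $i$ of $G$ receives a group $B_i$ of $k$ contracts, with a fixed subset $B_i'$ of $m$ contracts. We use two kinds of bill vectors, with zeros in all unspecified positions.

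- For a vertex $i$ and $b\in\{a,2\ell,8\ell,8\ell/5\}$, the bill is $b$ on $B_i$. We denote the function $\Pi_R$ by $\Pi_i^b$.
- For an oriented edge $(i,j)$, the bill is $a$ on $B_i$ and $2\ell$ on $B_j'$. We denote the function by $\Pi_{ij}$.

These vectors are admissible and satisfy the stated bounds. For $b\le8\ell$ we have $kb<\frac12$, so $\Pi_i^b(z)=\sum_{w\in B_i}\varphi_b(z_w)$.

A group is *low* if all its markups equal $\ell$, and *high* if they all equal $4\ell$.

*Step 1: two optimal markups.* Let $\Psi_i=\Pi_i^{8\ell}+15\,\Pi_i^{8\ell/5}=\sum_{w\in B_i}\psi(z_w)$, where
$$\psi(z)=\begin{cases}16\ell^2-16(z-\ell)^2,&0\le z\le8\ell/5,\\ 16\ell^2-(z-4\ell)^2,&8\ell/5\le z\le8\ell,\\ 0,&z\ge8\ell.\end{cases}$$
For $z\in[0,a]$, let $\hat z$ be a nearest point of $\{\ell,4\ell\}$. Since $4\ell\ge2\eta a$,
$$\psi(z)\le16\ell^2-\min(|z-\hat z|,4\ell)^2\le16\ell^2-4\eta^2(z-\hat z)^2.\tag{3}$$

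*Step 2: agreement within a group.* Suppose that the markups of $B_i$ lie in $\{\ell,4\ell\}$, and that a fraction $f$ of them equal $4\ell$. Their sum is $Z=\eta(\frac13+f)$. For the vector with bill $a$ on $B_i$, we find $\delta(z)=(\eta-Z)_+/(k+1)<2\ell$, and all terms $a-z_w-\delta(z)$ are positive. Expanding gives
$$\Pi_i^a(z)=\sum_{w\in B_i}\varphi_a(z_w)+\chi(f),\qquad\chi(f)=\frac{(\eta-Z)_+\,(\frac12-Z)}{k+1}.$$

For a low group, $\delta(z)=\delta_0:=2k\ell/(k+1)\in[\ell,2\ell)$, and $\chi(0)=\delta_0(\frac12-\frac\eta3)\ge\ell/3$. The values of $\Pi_i^a$ on a low group and on a high group are respectively
$$\Pi^-=\ell\big(\tfrac12+\tfrac{2\eta}3\big)+\chi(0)<\tfrac32\ell,\qquad\Pi^+=\ell\big(2-\tfrac{4\eta}3\big)>\tfrac32\ell .$$
Set $K_0=(\Pi^+-\Pi^-)/(k\ell^2)\in(0,6/\eta)$ and $\Gamma_i=\Pi_i^a+K_0\Pi_i^{2\ell}$. Then $\Gamma_i=\Pi^+$ on both low and high groups.

The function $\Gamma_i-\chi(f)$ is affine in $f$, and $\chi(f)\le\chi(0)(1-\frac32f)_+$. Hence
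$$\Gamma_i=\Pi^++\chi(f)-(1-f)\chi(0)\le\Pi^+-\frac\ell6\min(f,1-f).$$
Let $\bar z$ replace the markups of $B_i$ by their majority value. Then $\sum_{B_i}|z_w-\bar z_w|=\eta\min(f,1-f)$, and so
$$\Gamma_i(z)\le\Pi^+-\frac a{12}\sum_{w\in B_i}|z_w-\bar z_w|.\tag{4}$$

*Step 3: edges.* Suppose that every group is low or high, and consider the vector of the oriented edge $(i,j)$.

If $B_i$ is low, then $\delta(z)=\delta_0$. Indeed, $\delta_0\ge\ell$, so the terms of $B_j'$ vanish at $\delta_0$. Thus $\Pi_{ij}=\Pi^-$.

If $B_i$ is high, then $h_z(0)\ge\frac\eta3-m\ell\ge0$, so $\delta(z)=0$. Thus $\Pi_{ij}=\Pi^++m\ell^2\,\mathbf 1[B_j\text{ low}]$.

In both cases,
$$\Pi_{ij}+K_0\Pi_i^{2\ell}=\Pi^++m\ell^2\,\mathbf 1[B_i\text{ high and }B_j\text{ low}].\tag{5}$$

*Step 4: the limit problem.* Let $(i,j)$ be a uniformly random edge with a uniformly random orientation, so that $i$ and $j$ have the same law. For positive integers $K_1,K_2$, define
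$$F(z)=\mathbb E\big[\Pi_{ij}+K_0\Pi_i^{2\ell}+K_1\Gamma_i+K_2\Psi_i\big].$$
By (5), the maximum of $F$ over configurations of low and high groups is
$$F^*=(1+K_1)\Pi^++16K_2k\ell^2+\tfrac12m\ell^2\,\mathrm{mc}(G).$$
Our error tolerance will be
$$\tau:=\frac{\gamma m\ell^2}8\ \ge\ \frac{\gamma\eta^2}{72}\cdot\frac mk\cdot a .$$

Choose $K_1\ge204(2+6/\eta)$. If all markups lie in $\{\ell,4\ell\}$, then (4) and Lemma 4.1(1) show that majority rounding does not decrease $F$. Hence $F\le F^*$ on such vectors.

Now take any $z$, capped at $a$, and let $e=\mathbb E\sum_{w\in B_i}|z_w-\hat z_w|$. When $z$ is replaced by $\hat z$, the first three terms of $F$ change by at most $Lae$, where $L$ depends only on $\eta$. By (3) and the Cauchy–Schwarz inequality, the last term increases by at least $4\eta^2K_2e^2/k\ge4\eta^2K_2ae^2$. Therefore
$$F(z)\le F^*+a\,(Le-4\eta^2K_2e^2)\le F^*+\frac{aL^2}{16\eta^2K_2}\le F^*+\tau,$$
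for a suitable $K_2$ depending only on $\eta$ and $m/k$.

*Step 5: the pricing instance.* Create one segment for each term of $F$, with its coefficient as weight. The total weight $K$ is bounded in terms of $\eta$ and $m/k$. Add a segment of weight $K_3$ whose bills are all zero, and $N$ further contracts that no segment values. We leave the weights unnormalized, which does not affect ratios.

Given prices $x$, let $p$ and $z$ be as in Lemma 4.1(2). By (2), the zero segment yields $\frac14-c(p)$ per unit weight. The total profit $P(x)$ thus satisfies
$$\Big|P(x)-\frac{K+K_3}4+K_3\,c(p)-F(z)\Big|\le CK\big(\sqrt{a\,c(p)}+c(p)\big).$$
For $K_3>CK$ and every $t\ge0$,
$$CK(\sqrt{at}+t)-K_3t\le\frac{aC^2K^2}{4(K_3-CK)}.$$
The right-hand side is at most $\tau$ for a suitable $K_3$ depending only on $\eta$ and $m/k$. Hence $\mathrm{OPT}\le\frac{K+K_3}4+F^*+2\tau$.

Conversely, price the groups at $\frac12+z$, where $z$ encodes a maximum cut. Price the $N$ further contracts at $\frac12-\frac1{2N}$. Then $p=\frac12$ and $c(p)=\frac1{4N}$. For a large constant $N$, the profit is at least $\frac{K+K_3}4+F^*-\tau$.

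An estimate of $\mathrm{OPT}$ within $2\tau$ therefore gives $F^*$ within $4\tau$, and so gives $\mathrm{mc}(G)$ within $\gamma$. By Lemma 2.1(2), $\mathrm{OPT}\le K+K_3$. The ratio $1+2\tau/(K+K_3)$ is thus NP-hard to achieve, and it is at least $1+\varepsilon_0a$ with $\varepsilon_0$ as stated. ∎

### 4.3 The threshold and the ratio for small $\beta$

**Theorem 4.3 (Sharp threshold).** *For every fixed $d\ge2$ and $\beta>1/(d-1)$, the problem is APX-hard. For every $\varepsilon>0$, it is also APX-hard on each of the classes obtained by replacing the constant $1$ by $1+\varepsilon$ in (a) or in (b).*

*Proof.* Apply Proposition 4.2 with $k=d-1$, $m=1$, and $\eta$ small enough that $a\le\beta/2$. For (a), take $d>1+1/\varepsilon$ and $\frac1{d-1}<\beta\le\frac{1+\varepsilon}d$. For (b), take $d=\beta=2$ and $\eta\le3\varepsilon/10$. ∎

**Theorem 4.4 (Small $\beta$).** *Suppose that $\mathrm P\ne\mathrm{NP}$. There is an absolute $c_0>0$ such that, for every $\beta>0$,*
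$$1+c_0\min(\beta,1)\le\alpha(\beta)\le(1+\beta/2)^2 .$$

*Proof.* By Lemma 2.1(2) and (3), the uniform price $\frac12$ has ratio $(1+r)^2$.

For the lower bound, let $\beta'=\min(\beta,1)$. Apply Proposition 4.2 with $\eta=\frac1{10}$ and $k=m=\lceil6/(5\beta')\rceil$. Then $\beta'/4\le a\le\beta/2$, and $\varepsilon_0$ is an absolute constant. ∎

### 4.4 Comparison with the logit model

Under the logit response, the probability of an option is proportional to the exponential of $\beta$ times its utility.

**Proposition 4.5.** *For every fixed $\beta$, logit pricing with zero costs, bills in $[0,1]$ and arbitrary nonnegative prices admits a PTAS.*

*Proof.* Here we multiply bills, prices and profits by $\beta$. The profit $\pi$ of a segment satisfies
$$\pi=\sum_w(x_w-\pi)e^{R_w-x_w}\le We^{\beta-\pi-1},$$
so $\pi\le\max(1,\beta+\ln W)$. At the uniform price $\ln W-\ln\ln W$, every segment buys with probability at least $\ln W/(1+\ln W)$. This price has ratio $1+\varepsilon$ once $W$ exceeds a constant depending on $\beta$ and $\varepsilon$.

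For smaller $W$, use the bound $|\partial\pi/\partial x_w|\le e^{\beta-x_w}(1+x_w+\pi)$. It shows that capping prices at a large constant, and rounding them to a grid of constant size, costs an arbitrarily small additive amount. The uniform price $1$ shows that $\mathrm{OPT}\ge\frac14$, so searching this grid suffices. ∎

The reason for the contrast is that large menus inflate logit prices until the differences between segments become negligible. The quadratic response never sells a contract priced $2/\beta$ or more above its reservation bill.

## 5 Large Rationality

In this section $\beta\ge16$, so that $r\ge8$. We put $\lambda=\ln r-\ln\ln r$.

### 5.1 A uniform price and one decoy

Let $v_s=\max_wR_{sw}$. Consider the following $O(SW)$ price vectors:

- the uniform prices $\frac12$ and $(v_s-1)_+$, for each segment $s$;
- for each pair $(s,w)$, the vector that prices $w$ at $\frac12$ and all other contracts at $\max(\frac12,\,v_s-R_{sw}-1)$.

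**Proposition 5.1.** *The best of these vectors has ratio at most $\lambda+44$.*

*Proof.* Let $A\ge\frac18$ be its profit. Let $w^*$ be a cheapest contract in an optimal solution, with price $\mu$, and let $\Delta_s=v_s-R_{sw^*}\in[0,r]$. Probabilities refer to a segment drawn according to $\rho$.

By Lemma 2.1(1), in the optimal solution segment $s$ buys only if $v_s>\mu-1$, and then pays less than $\mu+\Delta_s+1$. Suppose that $\mu\ge2$, and let $v$ be the least $v_s$ exceeding $\mu-1$. At the uniform price $v-1$, all these segments buy with probability one. Thus $(\mu-2)\Pr[v_s>\mu-1]\le A$, which also holds if $\mu<2$. It follows that
$$\mathrm{OPT}\le A+3+\mathbb E\Delta_s .$$

Now price $w^*$ at $\frac12$ and all other contracts at $p\ge\frac12$. By Lemma 2.1, every segment yields at least $\frac18$, and a segment with $\Delta_s\ge p+1$ yields $p$. Raising $p$ to the next value $\Delta_s-1$, if there is one, gives a vector in our list. Hence
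$$A\ge\tfrac18+(p-\tfrac18)\Pr[\Delta_s\ge p+1]\qquad\text{for all }p\ge\tfrac12 .$$
In particular, $\Pr[\Delta_s\ge t+2]\le(A-\frac18)/t$ for $t>0$. Integrating gives
$$\mathbb E\Delta_s\le2+A+(A-\tfrac18)\,\big(\ln(r/A)\big)_+ .$$
With $\theta=1/(8A)\in(0,1]$, we obtain $\mathrm{OPT}/A\le42+(1-\theta)\big(\ln(8\theta r)\big)_+$. Finally, $\lambda>0$ and
$$(1-\theta)\ln(8\theta r)=\lambda+\big[\ln(\theta\ln r)-\theta\ln r\big]+\ln8-\theta\ln(8\theta)\le\lambda+2.\qquad∎$$

*Remark.* Uniform prices alone do not achieve this ratio. Let segment $j\in\{1,\dots,\lfloor r\rfloor\}$ value only contract $j$, at $j$, and give the segments $j,j+1,\dots$ total weight $2/(j+1)$. By Lemma 2.1(1), the prices $x_j=j-1$ yield $2\ln r-O(1)$, whereas a uniform price yields at most $2$.

### 5.2 A matching lower bound

**Lemma 5.2.** *Fix $\varepsilon\in(0,1)$. Given a finite set $U$ and the explicitly listed laws of two random nonempty subsets $\mathsf L,\mathsf H\subseteq U$, it is NP-hard to distinguish the following cases.*

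- *Yes: some $T\subseteq U$ meets $\mathsf L$ with probability $1$, and meets $\mathsf H$ with probability at most $\varepsilon$.*
- *No: every $T\subseteq U$ satisfies $\Pr[T\cap\mathsf H\ne\emptyset]\ge\Pr[T\cap\mathsf L\ne\emptyset]-\varepsilon$.*

*Proof.* See Appendix B. ∎

**Theorem 5.3 (Large $\beta$).** *Suppose that $\mathrm P\ne\mathrm{NP}$. For every $\beta\ge16$,*
$$-4\ \le\ \alpha(\beta)-\big(\ln\tfrac\beta2-\ln\ln\tfrac\beta2\big)\ \le\ 44 .$$

*Proof.* The upper bound is Proposition 5.1. For the lower bound, let
$$j_0=\lceil\ln r\rceil,\qquad j_1=\lfloor r\rfloor,\qquad\varepsilon=\frac1{j_1(j_1+1)},$$
and take an instance of Lemma 5.2. The contracts are the tuples $\omega=(\omega_i)_{j_0\le i<j_1}$ of elements of $U$.

A segment is generated as follows, and its weight is its probability. Draw a level $J\in\{j_0,\dots,j_1\}$ with $\Pr[J\ge j]=j_0/j$. Then draw independent sets $A_i$, with the law of $\mathsf H$ for $i<J$ and the law of $\mathsf L$ for $i\ge J$. The segment has bill $J$ on $A=\prod_iA_i$, and bill $0$ elsewhere. For fixed $r$, this instance has polynomial size.

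*Yes case.* Price $\omega$ at $i-1$, where $i$ is the first index with $\omega_i\in T$, and $i=j_1$ if there is none. Given $J=j$, with probability at least $1-j_1\varepsilon$ the sets $A_i$ with $i<j$ all miss $T$. The least price in $A$ is then $j-1$, so the best utility is $1$. By Lemma 2.1(1), only contracts of $A$ are chosen, and the segment yields at least $j-1$. Thus
$$\mathrm{OPT}\ge\mathbb EJ-2=j_0-2+\sum_{j=j_0+1}^{j_1}\frac{j_0}j\ \ge\ j_0\ln\frac r{j_0+1}.$$

*No case.* Fix any prices, and let $\mu_j$ be the least price in $A$ for a random segment of level $j$. By Lemma 2.1(1), a chosen contract outside $A$ costs less than $1$, and a chosen contract of $A$ costs less than $\min(\mu_j,j)+1$. The segment therefore yields at most
$$1+\mu_j\,\mathbf 1[\mu_j<j+1].\tag{6}$$

Levels $j$ and $j+1$ generate $A$ in the same way, except for the law of $A_j$. Fix $t$ and condition on the other factors. Consider the contracts of price at most $t$ whose other coordinates lie in these factors, and let $T$ be the set of their $j$-th coordinates. Applying the No condition to $T$ and averaging gives
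$$\Pr[\mu_{j+1}\le t]\ge\Pr[\mu_j\le t]-\varepsilon .$$

Let $Q_j(\theta)=\min\{t:\Pr[\mu_j\le t]\ge\theta\}$. For $\theta\in(j_1\varepsilon,1]$, the last inequality shows that $m_j:=Q_j(\theta-(j-j_0)\varepsilon)$ is nonincreasing in $j$. If $i$ is the first index with $m_i<i+1$, then
$$\sum_j\Pr[J=j]\;m_j\,\mathbf 1[m_j<j+1]\le(i+1)\frac{j_0}i\le j_0+1 .$$
If there is no such index, the sum is zero.

Integrate this bound over $\theta$. For each $j$, the omitted quantile levels have measure $j_1\varepsilon$, and they contribute at most $j_1\varepsilon(j_1+1)=1$. With (6), this gives $\mathrm{OPT}\le j_0+3$.

The ratio between the two cases is at least
$$\frac{j_0}{j_0+3}\ln\frac r{j_0+1}\ \ge\ \ln r-\ln(\ln r+2)-3\ >\ \lambda-4.\qquad∎$$

## 6 Conclusion

In the single-attribute model with zero costs and bills in $[0,1]$, quadratic regularization gives an approximation scheme when $\beta d\le1$. Unless $\mathrm P=\mathrm{NP}$, this constant cannot be increased. Without a bound on $d$, the problem is APX-hard at every fixed $\beta$. We determined the order of the unavoidable loss for small $\beta$, and the best ratio up to an additive constant for large $\beta$.

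Some questions remain open. For a given $d\ge2$, we do not settle the window $1/d<\beta\le1/(d-1)$. We do not know whether the condition $\beta\sum_wR_{sw}\le1$ yields an approximation scheme for every $d$. The complexity of exact optimization below the threshold is also open.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

Briest, P. (2008). Uniform budgets and the envy-free pricing problem. *ICALP*.

Bulaich Mehamdi, A., van Ackooij, W., Brotcorne, L., Gaubert, S., & Jacquet, Q. (2026). Joint design of time-of-use schedules and price levels: a bilevel model with client participation and load flexibility. arXiv:2609.15496.

Chalermsook, P., Chuzhoy, J., Kannan, S., & Khanna, S. (2012). Improved hardness results for profit maximization pricing problems with unlimited supply. *APPROX*.

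Chalermsook, P., Laekhanukit, B., & Nanongkai, D. (2013). Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. *FOCS*. arXiv:1308.2617.

Gallego, G., & Berbeglia, G. (2021). Bounds and heuristics for multi-product personalized pricing. arXiv:2102.03038.

Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. *SODA*.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4).

Jacquet, Q., van Ackooij, W., Alasseur, C., & Gaubert, S. (2024). Quadratic regularization of bilevel pricing problems and application to electricity retail markets. *European Journal of Operational Research*. arXiv:2110.02765.

Li, H., Webster, S., Mason, N., & Kempf, K. (2019). Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing & Service Operations Management*, 21(1).

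Lund, C., & Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5).

Martins, A., & Astudillo, R. (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. *ICML*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

van de Geer, R., & den Boer, A. V. (2022). Price optimization under the finite-mixture logit model. *Management Science*, 68(10).

## Appendix A. Proof of Lemma 4.1

Since $h_z(a)>0$, we have $\delta(z)\in[0,a]$.

**Lemma A.1.** *Let $\delta\in[0,a]$ and $e\ge0$ satisfy $h_z(\delta)\ge-e$ and $\min(\delta/a,\,h_z(\delta))\le e$. Then $|\delta-\delta(z)|\le4ae$.*

*Proof.* We may assume that $e<\frac14$. The right derivative of $h_z$ at a point $t\ge0$ is one plus the number of positive terms $R_w-z_w-t$. Each such term is at most $a$, and they sum to $\frac12+t-h_z(t)$. The derivative is therefore at least $\frac1{4a}$ wherever $h_z\le\frac14$.

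If $\delta<\delta(z)$, then $-e\le h_z\le0$ on $[\delta,\delta(z)]$. If $\delta>\delta(z)$, then either $\delta\le ae$, or $0\le h_z\le e$ on $[\delta(z),\delta]$. The bound follows in each case. ∎

*Proof of Lemma 4.1(1).* Let $e=\|z-z'\|$. We have $|h_z-h_{z'}|\le e$ and $\min\big(\delta(z'),h_{z'}(\delta(z'))\big)=0$. Lemma A.1 gives $|\delta(z)-\delta(z')|\le4ae$. Hence
$$|\Pi_R(z)-\Pi_R(z')|\le a\big(e+\tfrac2a\cdot4ae\big)+2a\cdot4ae\le17ae.\qquad∎$$

*Proof of Lemma 4.1(2).* Use the notation of Lemma 2.2, and put $\delta=p-u$. Since $g(u)\le\frac12$, we have $\delta\ge0$, and in particular $p>0$. If $u$ is replaced by $p-a$ in (1), the terms sum to at most $p+\sum_w(p-x_w)_+=1$. Thus $\delta\le a$.

Let
$$\theta=\sqrt{c(p)/a},\qquad\nu_w=(p-x_w)_+,\qquad n_w=(u-x_w)_+,\qquad n=\sum_wn_w .$$
The definition of $c$ gives $|p-\frac12|\le\theta$ and $\|\nu\|\le\sqrt2\,\theta$. Moreover, $\zeta_w=(z_w+\delta-\nu_w)_+$, so $|\zeta_w-z_w-\delta|\le\nu_w$. By (2), $\sum_wt_w=1-p+\delta-n$. Consequently,
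$$|h_z(\delta)-n|\le|p-\tfrac12|+\|\nu\|\le3\theta .$$

If $n_w>0$, then $\nu_w=n_w+\delta$, so $4\delta n_w\le\nu_w^2$. Summing gives $4\delta n\le c(p)=a\theta^2$, and hence $\min(\delta/a,n)\le\theta$. Lemma A.1 applies with $e=4\theta$ and gives $|\delta-\delta(z)|\le16a\theta$.

Finally, (2) can be written as
$$\pi_R(x)-\tfrac14=\sum_w\varphi_{R_w}(\zeta_w)-(p-\tfrac12-\delta)^2-\sum_wn_wR_w-\sum_wn_w^2 .$$
We compare it with $\Pi_R(z)$ term by term.

- The first sum differs from $\sum_w\varphi_{R_w}(z_w+\delta(z))$ by at most $a(\|\nu\|+32\theta)$.
- The square differs from $\delta(z)^2$ by at most $c(p)+2a\theta+32a^2\theta$.
- The last two sums are nonnegative, and at most $a\|\nu\|$ and $c(p)$ respectively.

Since $a\le 1$ and $a\theta=\sqrt{a\,c(p)}$, the result follows. ∎

## Appendix B. Proof of Lemma 5.2

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a nonempty set $C_e\subseteq\Sigma^2$ of accepted label pairs for each edge $e$. For every $\delta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies every edge, or no labeling satisfies more than a fraction $\delta$ of the edges.

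Let $K=2/\varepsilon^2$ and $\delta<\varepsilon^3/(8K^2)$. By adding unused labels, we may assume that $|\Sigma|\ge1/\varepsilon$. Put $t=\lfloor\varepsilon|\Sigma|\rfloor\ge\varepsilon|\Sigma|/2$.

The set $U$ consists of the triples $(e,\sigma,\sigma')$ with $(\sigma,\sigma')\in C_e$, and one further element $*$. The set $\mathsf L$ consists of all the triples of a uniformly random edge.

To draw a *basic set*, choose uniformly an edge, one of its endpoints $v$, and a label $\sigma$. The basic set consists of all the triples of $U$ that give $v$ the label $\sigma$. The set $\mathsf H$ is the union of $\{*\}$ and $t$ independent basic sets. Since $t$ is constant, both laws can be listed in polynomial time.

Suppose that a labeling satisfies every edge, and let $T$ be the set of its triples. Then $T$ always meets $\mathsf L$. It meets a basic set with probability $1/|\Sigma|$, and so meets $\mathsf H$ with probability at most $\varepsilon$.

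Suppose now that no labeling satisfies more than a fraction $\delta$ of the edges. Let $T$ meet $\mathsf L$ with probability more than $\varepsilon$, since otherwise there is nothing to prove. Let $\Lambda(v)$ be the set of labels given to $v$ by the triples of $T$. We claim that $\mathbb E|\Lambda(v)|>K$, where $v$ is a random endpoint of a random edge.

If not, Markov's inequality shows that at least a fraction $\varepsilon/2$ of the edges $vv'$ have a triple in $T$ and satisfy $|\Lambda(v)|+|\Lambda(v')|\le4K/\varepsilon$. Choose independently a uniform label from each nonempty list. Each such edge is satisfied with probability at least $\varepsilon^2/(4K^2)$. Some labeling thus satisfies a fraction at least $\varepsilon^3/(8K^2)>\delta$ of the edges, a contradiction.

It follows that $T$ meets a basic set with probability more than $K/|\Sigma|$. It therefore misses $\mathsf H$ with probability at most $\exp(-tK/|\Sigma|)\le\exp(-1/\varepsilon)\le\varepsilon$, which gives the No condition. ∎
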